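# Anticipatory Recovery and Its Growth with Model Size in Cyclic Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on a fixed cycle of unrelated documents starts to recover each forgotten document *before* seeing it again, and larger models do so more strongly. This effect, called anticipatory recovery, has lacked a mathematical explanation. We prove that plain gradient descent produces it in linear regression. For Gaussian features and one sample per task, we obtain the long-run loss on a task, in closed form, at every point of the cycle. With an intercept and otherwise isotropic features, the recovered fraction of the forgetting increases strictly from 0 to 1 as the number of parameters $d$ grows to the number of tasks $T$. In a natural limit it equals $d/T$. Without an intercept, we give a necessary and sufficient condition for recovery, which isotropic features never meet. Past the interpolation threshold, we prove that recovery is nearly complete in all but logarithmically many of the first $\Theta(T)$ epochs. This last result covers tasks of any size and a deterministic class of Gram matrices that includes neural tangent kernels on well-conditioned inputs.

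## 1 Introduction

Training on new data usually damages what a model learned earlier (McCloskey & Cohen, 1989), so one expects the loss on a task to rise until that task returns. Yang et al. (2024) found otherwise. They fine-tuned language models on a fixed cycle of documents, with several gradient steps per document. The loss on a document rose for part of the cycle and then fell, undoing most of the forgetting before the document came back. The effect grew with the size of the model. They reproduced it by simulating a toy model with learned embeddings, and left two questions open: what is its mathematical basis, and why does it grow with size?

The theory of cyclic training does not answer either question. It bounds the loss *averaged* over tasks, or the distance to a solution (Evron et al., 2022; Swartworth et al., 2023; Yu & Diakonikolas, 2026). Anticipation concerns how the loss is *distributed* around the cycle.

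Exact task-by-task losses are available when every task brings fresh data. Karpel & Soudry (2026) show that in high dimension a fresh task contracts each coordinate of the error by a deterministic factor and injects noise whose size is set by one scalar. They also compute the response to teachers that vary sinusoidally. Their argument needs each task to be independent of the current iterate, which fails once tasks repeat. We show that the same description survives repetition, with the gain of a task replaced by a smaller, self-consistent gain. We also show that sinusoidal patterns need not be put in by hand, because cyclic training selects them from white-noise labels. This gives the following results.

- We derive the long-run loss at every position in the cycle, for Gaussian features with general covariance.
- We compute the recovery score as a function of model size, and show that it increases from 0 to 1.
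- We characterize when centered features produce recovery.
- We prove nearly complete recovery for overparameterized models with shared features, and compute it epoch by epoch at infinite width.

## 2 Setting: cyclic continual learning with early-stopped gradient descent

**Learning scheme.** There are $T$ tasks $(\mathbf X_t,\mathbf y_t)$ with $n$ samples each. Task indices are read modulo $T$. The loss on task $t$ is $\mathcal L_t(\mathbf w)=\|\mathbf X_t\mathbf w-\mathbf y_t\|^2$. Visits $(k-1)T+1,\dots,kT$ form epoch $k$.

> **Algorithm 1: Cyclic early-stopped GD**
>
> **Input:** tasks, step size $\gamma$, number of steps per visit $N$. Set $\mathbf w_0=\mathbf 0$.
>
> For $j=1,2,\dots$: starting from $\mathbf w_{j-1}$, apply $\mathbf w\leftarrow\mathbf w-\gamma\mathbf X_j^\top(\mathbf X_j\mathbf w-\mathbf y_j)$ exactly $N$ times, and call the result $\mathbf w_j$.

The learner uses no replay, momentum or weight decay.

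## 3 Setup: unrelated tasks in high dimension

**Data model.** The labels are $\mathbf y_t=\mathbf X_t\mathbf w^\star+\mathbf z_t$. The stacked noise $\mathbf z$ is independent of the features and has zero mean and identity covariance. Thus the task-specific part of a label is uncorrelated with that of every other task, including its neighbors.

**Evaluation metrics.** We compare all tasks at the same iterates, so that overall progress during an epoch cannot pass for recovery.

**Definition 1 (Loss profile).** For an epoch $k\ge2$ and a lag $\ell\in\{0,\dots,T-1\}$,
$$G_k(\ell)=\frac1T\sum_{j=(k-1)T+1}^{kT}\mathbb E_{\mathbf z}\,\mathcal L_{j-\ell}(\mathbf w_j).$$

So $G_k(0)$ is the loss on the task just learned. At the other end, $G_k(T-1)$ is the loss on the task that comes next, which is also the task seen longest ago.

**Definition 2 (Recovery score).** With the normalization of Yang et al. (2024),
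$$\mathrm{RS}_k=\frac{\max_\ell G_k(\ell)-G_k(T-1)}{\max_\ell G_k(\ell)-G_k(0)},$$
and $\mathrm{RS}_k=0$ if the denominator vanishes.

Ordinary monotone forgetting has score 0, and complete recovery has score 1.

**Notations.** We write $G_\infty=\lim_kG_k$, and $\mathrm{RS}_\infty$ for its score. Convergence in probability is denoted $\xrightarrow{P}$. We set
$$\omega=1-(1-\gamma)^N,\qquad \delta=\frac{2-\omega}{\omega},\qquad \phi(\lambda)=\frac{\lambda}{e^\lambda-1}.$$
The gain $\omega$ is the fraction of the residual of a unit-norm sample that one visit removes.

## 4 The loss profile and the effect of model size

We begin below the interpolation threshold, where the iterates approach a nontrivial periodic orbit.

**Assumption 1 (Gaussian features).** Each task has one sample, with feature vector $(\sqrt b,\mathbf x_t)$. The $\mathbf x_t\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$ are independent in $\mathbb R^d$. The numbers $b\in[0,1)$, $\gamma\in(0,1)$ and $N$ are fixed, and $\operatorname{Tr}\mathbf\Sigma=\varepsilon:=1-b$. The eigenvalues $\sigma_i$ of $\mathbf\Sigma$ satisfy $1/C_0\le T\sigma_i\le C_0$ for a constant $C_0$, and $d/T\to\rho\in(0,1)$.

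The constant feature is an intercept shared by all tasks. For $g>0$, let $\lambda_i=Tg\sigma_i$. We define the *effective gain* $g\in(0,\omega)$ as the unique solution of
$$\frac g\omega+\frac1T\sum_{i=1}^d\phi(\lambda_i)=1,\tag{1}$$
and set
$$F(s)=\sum_{i=1}^d\frac{g\sigma_i\,e^{-\lambda_is}}{1-e^{-\lambda_i}},\qquad p=F(1)=1-\frac g\omega .$$
Note that $F(0)=p+g\varepsilon$.

**Theorem 1 (Loss profile).** Under Assumption 1, $G_\infty$ exists with probability tending to one. Uniformly in $\ell$, with $s=\ell/T$,
$$G_\infty(\ell)=\frac{2}{g\delta}\Big[1-F(s)\big(g\delta+F(1-s)\big)-bg(2-p-g)(1-bg)^{\ell}-bgp\,(1-bg)^{T-1-\ell}\Big]+o_P(1).$$

The proofs for this section and the next are in Appendix A. Two parts of the formula depend on the time *until the next visit*: the factor $F(1-s)$ and the last term. They are the sources of anticipation. The last term is proportional to $p$, which measures how much of a task the Gaussian weights retain over a full cycle. This is where model size enters.

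**Theorem 2 (Recovery grows with model size).** Under Assumption 1, let $b>0$ and $\mathbf\Sigma=(\varepsilon/d)\mathbf I$. Then
$$\mathrm{RS}_\infty\xrightarrow{P}\frac{bp}{bp+(2-\omega)(1-p)},\qquad\text{where } p\in(0,\rho)\text{ solves }\quad p=\rho\,\phi\!\left(\frac{\varepsilon\omega(1-p)}{\rho}\right).$$
The limit is strictly increasing in $\rho$. It tends to 0 as $\rho\to0$ and to 1 as $\rho\to1$. As $\varepsilon\to0$, it tends to
$$\frac{\rho}{\rho+(2-\omega)(1-\rho)}.$$

The last expression increases with the number of steps $N$. As $N\to\infty$ it becomes $\rho$, so the recovered fraction equals the number of parameters per task.

The mechanism is a division of labor. The intercept moves quickly and follows the most recent tasks. The remaining weights move slowly, and fit each task relative to the value the intercept has *when that task is visited*. A task is therefore predicted well only near its own position in the cycle. Storing these $T$ corrections takes capacity, so a larger model anticipates more.

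## 5 Centered features: when does recovery survive?

In Theorem 2 the recovery takes place over roughly the last $1/(bg)$ tasks. We now remove the intercept, and find that anisotropy alone can spread the recovery over nearly half of the cycle.

**Theorem 3 (Criterion for recovery).** Under Assumption 1, let $b=0$ and suppose that the empirical distribution of the $T\sigma_i$ converges. Let $g$ denote the limiting effective gain, and set
$$\tau=\lim T\operatorname{Tr}\mathbf\Sigma^2,\qquad \mu=\lim\sum_i\sigma_i\phi(\lambda_i).$$
The limiting profile $G(s)$, $s\in[0,1]$, is concave, and the following hold.

1. The limit of $\mathrm{RS}_\infty$ is positive if and only if $(\omega-g)\tau>2\mu$. In that case the loss peaks at some $s\in(\tfrac12,1)$.
2. If $\mathbf\Sigma$ is isotropic, then $G$ is increasing and $\mathrm{RS}_\infty\xrightarrow{P}0$, for all $\rho,\gamma,N$.
3. As $\rho\to1$ with $C_0$ and $\omega$ fixed,
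$$G(s)/G(1)=(1-\omega+\omega s)^2+\omega^2\tau\,s(1-s)+O(1-\rho).$$

Near the interpolation threshold the criterion becomes $\omega T>2/\operatorname{Tr}\mathbf\Sigma^2$. Here $1/\operatorname{Tr}\mathbf\Sigma^2$ is the effective rank of the features. Recovery therefore appears when a model has many parameters but few dominant directions. For large $\tau$, the loss peaks close to the middle of the cycle.

## 6 Beyond the interpolation threshold: recovery becomes complete

An overparameterized model eventually fits every task, so the question concerns finite epochs. Here we need no distributional assumption on the features, and tasks may have any size. Let $\mathbf X$ stack the matrices $\mathbf X_t$.

**Assumption 2 (Shared features and a well-conditioned bulk).** We have $\mathbf X\mathbf X^\top=\mathbf Z\mathbf Z^\top+\mathbf H$, where $\mathbf Z$ has $r\ge1$ columns and row blocks $\mathbf Z_t$. For some $B\ge1$ and all $t$,
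$$\mathbf Z_t^\top\mathbf Z_t\succeq \mathbf I/B,\qquad \mathbf I/B\preceq\mathbf H\preceq B\mathbf I,\qquad\gamma\|\mathbf X_t\|^2\le1,\qquad\|\mathbf w^\star\|^2\le T.$$

The conditions on the features hold with high probability in the Gaussian model when $b>0$ and $\rho>1$.

They also hold, with a small enough step size, for any nonconstant kernel $\sum_jc_j\langle\mathbf x,\mathbf x'\rangle^j$ with summable $c_j\ge0$ and $c_0>0$, on unit inputs whose Gram matrix $\mathbf\Gamma$ is well conditioned. Take $\mathbf Z=\sqrt{c_0}\,\mathbf 1$. By the Schur product theorem, each Hadamard power $\mathbf\Gamma^{\circ j}$ with $j\ge1$ has its spectrum between the extreme eigenvalues of $\mathbf\Gamma$. This class contains the neural tangent kernels of fully connected networks with biases (Jacot et al., 2018).

**Theorem 4 (Nearly complete recovery).** Under Assumption 2, there is a constant $C=C(B,\gamma)$ such that, for every $N$ and every integer $K\ge2$ with $\ln T\le K\le T/C$,
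$$\sum_{k=2}^K(1-\mathrm{RS}_k)_+\le C\ln(nK).$$

For example, the score is at least $0.99$ in all but $100\,C\ln(nK)$ of these epochs, whatever the order of the tasks.

Theorem 4 says nothing about the first few epochs. We can compute those at infinite width, where the isotropic Gaussian features become orthogonal.

**Theorem 5 (Recovery in each epoch).** Let $n=1$, $\gamma=1$, $\mathbf w^\star=\mathbf 0$ and $\mathbf X\mathbf X^\top=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon\mathbf I$, with $0<\varepsilon<1$. For each fixed $k\ge2$, as $T\to\infty$,
$$\mathrm{RS}_k\to1-\frac{S_{k-1}-S_k}{\varepsilon\,(S_{k-1}+S_k)},\qquad S_k=\frac1{2\pi}\int_{-\pi}^{\pi}\left|\frac{1-\varepsilon}{1-\varepsilon e^{\mathrm i\theta}}\right|^{2k}\mathrm d\theta .$$
The limit equals $(\varepsilon+\varepsilon^2)/(1+\varepsilon+\varepsilon^2)$ at $k=2$, and increases strictly to 1.

For $\varepsilon=1/2$, the scores in epochs 2 to 5 are $0.43$, $0.69$, $0.81$ and $0.86$. Both theorems are proved in Appendix B.

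## 7 Related work and discussion

**Summary.** Anticipatory recovery requires neither feature learning nor any special relation between neighboring tasks. In linear models it follows from a few strongly shared directions together with enough capacity to memorize. Its growth with size is a capacity effect. We know of no earlier theorem that establishes the phenomenon for unrelated tasks or quantifies its dependence on size.

**Exact continual regression.** Karpel et al. (2026) and Karpel & Soudry (2026) give closed forms for fresh tasks. From the latter we take the reduction to a diagonal contraction with one scalar noise level; their sinusoidal teachers also resemble the label patterns in Appendix B.1. Our Lemma 3 carries that reduction over to repeated data. The correction it subtracts is an Onsager term, familiar from the cavity method and message passing (Bayati & Montanari, 2011). We control it with the second-order Stein identity (Nualart, 2006; Bellec & Zhang, 2021).

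**Cyclic orderings.** Evron et al. (2022), Swartworth et al. (2023) and Jung et al. (2025) bound average forgetting under cyclic training. Yu & Diakonikolas (2026) and De Sa et al. (2026) study convergence under cyclic and shuffled orders. Kühn & Rosenow (2023) study the anti-correlated noise created by training in epochs.

The energy decrease and the triangular truncation bound in our proofs are classical (see Oswald & Zhou, 2017). The Gram matrix in Theorem 5 is the example on which Sun & Ye (2021) showed cyclic coordinate descent to be slow. The proof of Theorem 4 connects that slowness to anticipation: an overparameterized learner with well-conditioned bulk can converge slowly only by fitting the upcoming task much better than a typical task.

**Future directions.** Our results concern linear and kernel models, and we report no experiments. They do not show that the same mechanism dominates in transformers that learn features. One test would be to project out the leading tangent-kernel directions and see whether recovery weakens. Extending the exact profile to large tasks and non-Gaussian features also remains open.

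## A Proofs for Sections 4 and 5: Gaussian features

In this appendix $\mathbf X$ is the $T\times d$ matrix with rows $\mathbf x_t$. The vector $\mathbf w_t$ holds the weights of these features, and $\beta_t$ is the output of the intercept. We take $\mathbf\Sigma$ diagonal without loss of generality.

We write $A=\tilde O(a)$ if, for each $q$ and all large $T$, we have $\|A\|_{L^q}\le(\ln T)^{C_q}a$, uniformly in any indices.

### A.1 Auxiliary lemmas and definitions

**Lemma 1 (Triangular truncation).** If $\mathbf A$ has $T\times T$ blocks, its strictly lower block-triangular part has norm at most $\lceil\log_2T\rceil\|\mathbf A\|$.

*Proof.* Bisect the index set recursively. Each level contributes submatrices of $\mathbf A$ with disjoint rows and disjoint columns, so its norm is at most $\|\mathbf A\|$. ∎

We use three standard Gaussian facts.

- **Poincaré inequality** (Pisier, 1986). Since $\|\mathbf\Sigma\|\le C_0/T$, we have $\|h(\mathbf X)-\mathbb Eh(\mathbf X)\|_{L^q}\le C_qT^{-1/2}\big\|\|\nabla h\|_F\big\|_{L^q}$.
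- **Stein identities** (Nualart, 2006, §1.3). For vector fields $\mathbf h_t(\mathbf X)$ in the Gaussian Sobolev space, let $\mathcal D(\mathbf h)=\sum_t[\mathbf x_t^\top\mathbf h_t-\operatorname{Tr}(\mathbf\Sigma\,\partial_t\mathbf h_t)]$, where $\partial_j$ is the Jacobian in $\mathbf x_j$. Then $\mathbb E\mathcal D(\mathbf h)=0$ and
$$\mathbb E\,\mathcal D(\mathbf h)\mathcal D(\mathbf h')=\sum_t\mathbb E\,\mathbf h_t^\top\mathbf\Sigma\mathbf h'_t+\sum_{t,j}\mathbb E\operatorname{Tr}(\mathbf\Sigma\,\partial_j\mathbf h_t\,\mathbf\Sigma\,\partial_t\mathbf h'_j).\tag{2}$$
- **Singular values** (Halko et al., 2011, §10). For a standard Gaussian $m\times d$ matrix with $d/m$ bounded below 1, every fixed moment of $\sigma_{\max}/\sqrt m$ and of $\sqrt m/\sigma_{\min}$ is bounded for large $m$.

Let $\bar{\mathbf w}_t=(\mathbf w_{t-1}+\mathbf w_t)/2$, and define $\bar\beta_t$ likewise. Given sources $\mathbf y\in\mathbb R^T$ and $\mathbf f_t\in\mathbb R^d$, consider the $T$-periodic linear system
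$$\tfrac\delta2u_t+\bar\beta_t+\mathbf x_t^\top\bar{\mathbf w}_t=y_t,\qquad \mathbf w_t-\mathbf w_{t-1}=\mathbf x_tu_t+\mathbf f_t,\qquad\beta_t-\beta_{t-1}=bu_t.\tag{3}$$
When $b=0$, we set $\boldsymbol\beta=\mathbf 0$. We will see that (3) with $\mathbf f=\mathbf 0$ approximates the periodic orbit of Algorithm 1.

Multiply the first equation by $u_t$ and sum over a period. The differences of $\beta_t^2$ and of $\|\mathbf w_t\|^2$ telescope, leaving
$$\tfrac\delta2\|\mathbf u\|^2=\langle\mathbf u,\mathbf y\rangle+\sum_t\mathbf f_t^\top\bar{\mathbf w}_t.\tag{4}$$

**Lemma 2 (Stability).** For large $T$, almost surely (3) has a unique solution. There is $\Lambda=\Lambda(\mathbf X)\ge1$, with $\Lambda=\tilde O(1)$, such that for all sources
$$\|\mathbf u\|+\|\boldsymbol\beta\|+\max_t\|\mathbf w_t\|+\max_\ell\big\|(\mathbf x_t^\top\mathbf w_{t+\ell})_t\big\|\le\Lambda Y,\qquad Y:=\|\mathbf y\|+\sum_t\|\mathbf f_t\|.$$

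*Proof.* For $1\le t\le T$ we have $\mathbf w_t-\mathbf w_0=\sum_{j\le t}(\mathbf x_ju_j+\mathbf f_j)$. Hence $\|\mathbf w_t-\mathbf w_0\|\le\|\mathbf X\|\|\mathbf u\|+Y$. Lemma 1, applied to $\mathbf X\mathbf X^\top$ with its rows shifted cyclically, gives
$$\big\|(\mathbf x_t^\top(\mathbf w_{t+\ell}-\mathbf w_0))_t\big\|\le C\ln T\,\|\mathbf X\|^2\|\mathbf u\|+\|\mathbf X\|Y.\tag{5}$$

Fix an integer $m>1/(1-\rho)$, and split $\{1,\dots,T\}$ into $\lceil T/m\rceil$ intervals of length at most $m$. Let the projection $\mathbf P$ subtract the mean on each interval. The third equation of (3) gives $\|\mathbf P\bar{\boldsymbol\beta}\|\le m\|\mathbf u\|$. Applying $\mathbf P$ to the first equation and using (5),
$$\sigma_{\min}(\mathbf P\mathbf X)\,\|\mathbf w_0\|\le C\ln T\,(1+\|\mathbf X\|)^2(\|\mathbf u\|+Y).$$

The ratio $d/\operatorname{rank}\mathbf P$ is bounded below 1. So $\max_t\|\mathbf w_t\|\le\Lambda_0(\|\mathbf u\|+Y)$, with $1\le\Lambda_0=\tilde O(1)$. Substituting into (4) gives $\|\mathbf u\|\le C\Lambda_0Y$. The remaining bounds follow from (5) and the first equation of (3). They imply uniqueness, and hence existence, because the system is square. ∎

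Write the solution as
$$u_t=\sum_j(U_{tj}y_j+\mathbf a_{tj}^\top\mathbf f_j),\qquad\mathbf w_t=\sum_j(\mathbf c_{tj}y_j+\mathbf W_{tj}\mathbf f_j).$$
By Lemma 2, $\|\mathbf U\|$, $\|\mathbf W_{tj}\|$ and $\|\mathbf c_{tj}\|$ are at most $\Lambda$, and $\sum_t(\mathbf a_{tj}^\top\mathbf v)^2\le\Lambda^2\|\mathbf v\|^2$.

The derivative of the solution in a direction $\dot{\mathbf X}$ solves (3) with sources $-\dot{\mathbf x}_t^\top\bar{\mathbf w}_t$ and $\dot{\mathbf x}_tu_t$. Therefore
$$\nabla_ju_t=u_j\mathbf a_{tj}-U_{tj}\bar{\mathbf w}_j,\qquad\partial_j\mathbf w_t=u_j\mathbf W_{tj}-\mathbf c_{tj}\bar{\mathbf w}_j^\top.\tag{6}$$
These sources have total size at most $\Lambda Y\|\dot{\mathbf X}\|_F$, so Lemma 2 also bounds the derivative. The solution is smooth wherever $\mathbf P\mathbf X$ has full column rank, and the exceptional set has codimension at least two. The Gaussian facts above therefore apply.

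For $\mathbf f=\mathbf 0$, let $\mathbf M_\ell$ be the matrix of the map $\mathbf y\mapsto(y_t-\beta_{t+\ell}-\mathbf x_t^\top\mathbf w_{t+\ell})_t$, and put $\hat G(\ell)=\|\mathbf M_\ell\|_F^2/T$. The gradients of $U_{tt}$, $\operatorname{Tr}(\mathbf\Sigma\mathbf W_{tj})$ and $\hat G(\ell)$ have norm at most $C\Lambda^3$. By the Poincaré inequality,
$$U_{tt},\ \operatorname{Tr}(\mathbf\Sigma\mathbf W_{tj})\text{ and }\hat G(\ell)\text{ are within }\tilde O(T^{-1/2})\text{ of their means.}\tag{7}$$

The law of the system is invariant under cyclic shifts. We may therefore define
$$g_T=\mathbb EU_{tt},\quad R_\ell=\mathbb E\operatorname{Tr}(\mathbf\Sigma\mathbf W_{t+\ell,t}),\quad\xi_t^\ell=\mathbf x_t^\top\mathbf w_{t+\ell}-R_\ell u_t,\quad\boldsymbol\chi_t=\mathbf x_tu_t+g_T\mathbf\Sigma\mathbf w_{t-1}.$$
The next lemma says that $\xi$ and $\boldsymbol\chi$ are white, as they would be if every task were fresh.

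**Lemma 3 (Repeated tasks act like fresh ones).** Let $\mathbf f=\mathbf 0$, let $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I)$ be independent of $\mathbf X$, and put $Q_\ell=\mathbb E\,\mathbf w_0^\top\mathbf\Sigma\mathbf w_\ell$. Let $\boldsymbol\alpha,\boldsymbol\alpha'\in\mathbb R^T$ and $\mathbf v_t,\mathbf v_t'\in\mathbb R^d$ be deterministic, each of norm at most 1. Up to errors $\tilde O(T^{-1/2})$:

1. $\mathbb E\langle\boldsymbol\alpha,\boldsymbol\xi^\ell\rangle\langle\boldsymbol\alpha',\mathbf y\rangle=0$.
2. $\mathbb E\langle\boldsymbol\alpha,\boldsymbol\xi^\ell\rangle\langle\boldsymbol\alpha',\boldsymbol\xi^{\ell'}\rangle=\langle\boldsymbol\alpha,\boldsymbol\alpha'\rangle Q_{\ell-\ell'}$.
3. $\mathbb E\big(\sum_t\mathbf v_t^\top\boldsymbol\chi_t\big)\big(\sum_t\mathbf v_t'^\top\boldsymbol\chi_t\big)=\mathbb Eu_0^2\,\sum_t\mathbf v_t^\top\mathbf\Sigma\mathbf v'_t$.

If instead the only source is a deterministic unit vector $\mathbf f_0$, then:

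4. $\sum_t\|\mathbb E\boldsymbol\chi_t\|=\tilde O(T^{-1/2})$.

*Proof.* In parts 1–3, given $\mathbf X$, the vectors $\mathbf u$ and $\mathbf w_t$ are centered Gaussian with covariance at most $\Lambda^2\mathbf I$. So their inner product with an $\mathbf X$-measurable vector of norm $\tilde O(a)$ is $\tilde O(a)$. We use this repeatedly, and apply the Stein identities conditionally on $\mathbf y$.

*Parts 1 and 2.* Take $\mathbf h_t=\alpha_t\mathbf w_{t+\ell}$. By (6),
$$\langle\boldsymbol\alpha,\boldsymbol\xi^\ell\rangle-\mathcal D(\mathbf h)=\sum_t\alpha_tu_t\big(\operatorname{Tr}(\mathbf\Sigma\mathbf W_{t+\ell,t})-R_\ell\big)-\sum_t\alpha_t\bar{\mathbf w}_t^\top\mathbf\Sigma\mathbf c_{t+\ell,t}.$$
By (7), the first sum pairs $\mathbf u$ with a vector of norm $\tilde O(T^{-1/2})$. The second sum is $\|\boldsymbol\alpha\|_1\tilde O(T^{-1})=\tilde O(T^{-1/2})$. Since $\mathbb E[\mathcal D(\mathbf h)\mid\mathbf y]=0$, part 1 follows.

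Now take $\mathbf h'_t=\alpha'_t\mathbf w_{t+\ell'}$. The first term of (2) is $\langle\boldsymbol\alpha,\boldsymbol\alpha'\rangle Q_{\ell-\ell'}$. By (6), the $(t,j)$ trace in the second term equals
$$\alpha_t\alpha'_j\big[u_tu_j\operatorname{Tr}(\mathbf\Sigma\mathbf W_{t+\ell,j}\mathbf\Sigma\mathbf W_{j+\ell',t})+\tilde O(T^{-2})\big].$$
The trace in this display is at most $C_0\Lambda^2/T$ in absolute value. Moreover, $\mathbb E[u_tu_j\mid\mathbf X]=(\mathbf U\mathbf U^\top)_{tj}$, and
$$\sum_{t,j}|\alpha_t\alpha'_j(\mathbf U\mathbf U^\top)_{tj}|\le\|\mathbf U\mathbf U^\top\|_F\le\Lambda^2\sqrt T.$$
So the second term of (2) is $\tilde O(T^{-1/2})$. In particular $\mathbb E\mathcal D(\mathbf h)^2=\tilde O(1)$, and part 2 follows by Cauchy–Schwarz.

*Part 3.* Take $\mathbf h_t=u_t\mathbf v_t$ and $\mathbf h'_t=u_t\mathbf v'_t$. By (6),
$$\mathcal D(\mathbf h)-\sum_t\mathbf v_t^\top\boldsymbol\chi_t=\sum_t(U_{tt}-g_T)\mathbf v_t^\top\mathbf\Sigma\mathbf w_{t-1}+\sum_tu_t\mathbf v_t^\top\mathbf\Sigma\big(\tfrac12U_{tt}\mathbf x_t-\mathbf a_{tt}\big).$$
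Each term of the first sum is $\tilde O(T^{-3/2})$. The second sum pairs $\mathbf u$ with a vector whose entries are $\tilde O(T^{-1})$. Both sums are therefore $\tilde O(T^{-1/2})$.

The first term of (2) is the claimed value. The $(t,j)$ trace in the second term is $(\mathbf v_j'^\top\mathbf\Sigma\nabla_ju_t)(\mathbf v_t^\top\mathbf\Sigma\nabla_tu_j)$. Its sum is negligible by Cauchy–Schwarz, because
$$\sum_{t,j}(\mathbf v_j'^\top\mathbf\Sigma\nabla_ju_t)^2\le2\Lambda^2\sum_j\big[u_j^2\|\mathbf\Sigma\|^2+(\mathbf v_j'^\top\mathbf\Sigma\bar{\mathbf w}_j)^2\big]=\tilde O(T^{-1}).$$

*Part 4.* Integration by parts and (6) give
$$\mathbb E\boldsymbol\chi_t=\mathbf\Sigma\,\mathbb E\big[u_t\mathbf a_{tt}-(U_{tt}-g_T)\bar{\mathbf w}_t-\tfrac12g_T(\mathbf x_tu_t+\mathbf f_t)\big].$$
Sum the norms over $t$, using (7), $\|\bar{\mathbf w}_t\|\le\Lambda$ and $\sum_t|u_t|\le\Lambda\sqrt T$. ∎

### A.2 Proof of Theorem 1: closed form of the loss profile

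Let $\Phi(g)$ be the left side of (1). Since $\phi(0^+)=1$ and $-\frac12\le\phi'<0$,
$$\Phi(0^+)=d/T<1,\qquad\Phi'\ge\frac1\omega-\frac\varepsilon2\ge\frac12,\qquad \frac g\omega<\Phi(g)\le\frac g\omega+\frac dT.\tag{8}$$
So (1) has a unique solution, and it lies in $[\omega(1-d/T),\omega)$.

**Step 1: reduction to (3).** Let $\nu_t=b+\|\mathbf x_t\|^2$. With high probability $\max_t|\nu_t-1|\le \ln T/\sqrt T$, and hence $\gamma\nu_t<1$. A visit to task $t$ adds $u_t$ times its feature vector to the weights, where
$$u_t=\omega_t(y_t-\beta_{t-1}-\mathbf x_t^\top\mathbf w_{t-1}),\qquad\omega_t=\frac{1-(1-\gamma\nu_t)^N}{\nu_t}.$$
The linear part of a visit strictly shortens every vector that it changes. An epoch is therefore a strict contraction on the span of the features, and the iterates converge to a periodic orbit. Subtracting $\mathbf w^\star$, we may take $\mathbf y=\mathbf z$. Only the covariance of $\mathbf y$ enters $G_\infty$, so we may also take it Gaussian.

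The orbit solves (3) with $\mathbf f=\mathbf 0$ and with $\delta$ replaced by $\delta_t=2/\omega_t-\nu_t=\delta+O(\ln T/\sqrt T)$. Treat $-(\delta_t-\delta)u_t/2$ as an extra source. Lemma 2 then gives $\max_\ell|G_\infty(\ell)-\hat G(\ell)|=o_P(1)$.

By (7) with $q=4$ and a union bound over $\ell$, it remains to compute
$$\mathbb E\hat G(\ell)=\mathbb E(y_t-\beta_{t+\ell}-\mathbf x_t^\top\mathbf w_{t+\ell})^2.$$

**Step 2: the effective gain.** Define
$$\bar R=\tfrac12(R_0+R_{-1}),\qquad \frac1{\hat g}=\frac{\delta+b}2+\bar R,\qquad\eta_t=y_t-\tfrac12(\xi_t^0+\xi_t^{-1}).$$
Identity (4) with the single source $\mathbf f_0$ shows that $\bar R\ge0$. Lemma 2 gives $\bar R=\tilde O(1)$. Since $\delta>1>b$, we have $b\hat g<1$, and also $1/\hat g=\tilde O(1)$.

System (3) can now be rewritten exactly as
$$u_t=\hat g(\eta_t-\beta_{t-1}),\qquad\beta_t=b\hat g\sum_{j\ge0}(1-b\hat g)^j\eta_{t-j},\tag{9}$$
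$$\mathbf w_t=(\mathbf I-g_T\mathbf\Sigma)\mathbf w_{t-1}+\boldsymbol\chi_t+\mathbf f_t.\tag{10}$$
If $b>0$, then $(1-b\hat g)^{T-1}$ decays faster than any power of $T$. So (9) and Lemma 3(1) give
$$g_T=\mathbb Eu_ty_t=\hat g+\tilde O(T^{-1/2}).$$

Put $\theta_i=1-g_T\sigma_i$, so that $1/(1-\theta_i^T)=\tilde O(1)$. The periodic solution of (10) is
$$w_{t,i}=\frac1{1-\theta_i^T}\sum_{j=0}^{T-1}\theta_i^{\,j}(\chi_{t-j,i}+f_{t-j,i}).\tag{11}$$
Apply Lemma 3(4) with $\mathbf f_0$ equal to each coordinate vector. For $0\le\ell<T$, this gives
$$R_\ell=\sum_i\frac{\sigma_i\theta_i^\ell}{1-\theta_i^T}+\tilde O(T^{-1/2}).$$

Substitute this into the definition of $\hat g$, and use $(\delta+b+\varepsilon)/2=1/\omega$. The result is $\Phi(g_T)=1+o(1)$. By (8), both $g_T$ and $\hat g$ equal $g+o(1)$. Consequently $gR_\ell=F(s)+o(1)$, uniformly in $\ell$.

**Step 3: covariances.** Let $V=2/(g\delta)$, $\kappa=bg$ and $\theta=1-\kappa$. All equalities in this step hold up to $o(1)$, uniformly in $\ell$.

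By (4), $\mathbb Eu_t^2=2g/\delta=g^2V$. For $0\le\ell<T$,
$$\sum_{j=0}^{T-1}\theta_i^{\,j}\,\theta_i^{(j+\ell)\bmod T}=\frac{(\theta_i^\ell+\theta_i^{T-\ell})(1-\theta_i^T)}{1-\theta_i^2}.$$
Hence (11) and Lemma 3(3) give
$$Q_\ell=\tfrac V2\big(F(s)+F(1-s)\big).$$
Since $F(0)+F(1)=2-g\delta-\kappa$, we have $1+Q_0=V(1+\theta)/2$.

Write $\eta_t^\ell=y_t-\xi_t^\ell$. By Lemma 3(1)–(2), the sequences $\eta$ and $\eta^\ell$ are white with variance $1+Q_0$. Their cross-covariance is $(1+Q_\ell)\mathbf I$. Also $\kappa\theta^\ell(Q_\ell-Q_0)=o(1)$, because $F$ is Lipschitz. From (9) we obtain
$$\mathbb E\beta_t^2=\tfrac V2\kappa,\qquad\mathbb E\beta_{t+\ell}\beta_{t-1}=\tfrac V2\kappa(\theta^{\ell+1}+\theta^{T-1-\ell}),$$
$$\mathbb E\eta_t^\ell\beta_{t+\ell}=\mathbb E\eta_t\beta_{t+\ell}=\tfrac V2(1+\theta)\kappa\theta^\ell,\qquad\mathbb E\eta_t^\ell\beta_{t-1}=0.$$

The residual at lag $\ell$ is $A-\hat gR_\ell A'$, where $A=\eta_t^\ell-\beta_{t+\ell}$ and $A'=\eta_t-\beta_{t-1}$. The formulas above give
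$$\mathbb EA'^2=V,\qquad\mathbb EA^2=V\big(1-\kappa(1+\theta)\theta^\ell\big),$$
$$\mathbb EAA'=\tfrac V2\big[g\delta+F(s)+F(1-s)-\kappa\theta^\ell+\kappa\theta^{T-1-\ell}\big].$$
Expanding the square,
$$\mathbb E\hat G(\ell)=V\Big[1-F(s)\big(g\delta+F(1-s)\big)-\kappa\theta^\ell\big(1+\theta-F(s)\big)-\kappa\theta^{T-1-\ell}F(s)\Big].$$
In the last two terms, $F(s)$ may be replaced by $F(0)$ and $F(1)$, respectively. Since $1+\theta-F(0)=2-p-g$, the theorem follows. ∎

### A.3 Proof of Theorem 2: growth with model size

Let $\Psi(s)=F(s)(g\delta+F(1-s))$ and $V=2/(g\delta)$. Substituting $F(1)=1-g/\omega$ and $F(0)=F(1)+g\varepsilon$ into Theorem 1 gives, up to $o_P(1)$,
$$G_\infty(0)=\frac{Vg^2(1-\omega)^2}{\omega^2},\qquad G_\infty(T-1)=\frac{Vg^2}{\omega^2},\qquad1-\Psi(1)=\frac{g^2}{\omega^2}+bgp.\tag{12}$$

For isotropic $\mathbf\Sigma$, the function $F$ is a single decaying exponential. So $F(s)F(1-s)$ is constant and $\Psi$ is decreasing. The two geometric terms in Theorem 1 are nonpositive, and both tend to zero at $\ell=T-\lfloor\sqrt T\rfloor$. Hence $\max_\ell G_\infty(\ell)=V(1-\Psi(1))+o_P(1)$.

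By (12), the score tends to $bgp/(bgp+g^2\delta)$. Since $g\delta=(2-\omega)(1-p)$, this is the stated limit. The equation for $p$ is (1).

For $c>0$, the function $\rho\,\phi(c/\rho)=c/(e^{c/\rho}-1)$ is strictly increasing in $\rho$. By (8), $g$ is then strictly decreasing in $\rho$, so $p$ and the score are strictly increasing. The limits in $\rho$ follow from $p<\rho$ and $g\le2(1-\rho)$. Finally, $p\to\rho$ and $b\to1$ as $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 3: centered features

The limiting profile is $V(1-\Psi)$. The function $\Psi$ is a positive mixture of exponentials in $s$, so it is convex and the profile is concave. By (12), the denominator of the score stays bounded away from zero.

*Part 1.* By convexity, the limiting score is positive exactly when $\Psi'(1)>0$. We have $F'(1)=-g\mu$, $F'(0)=-g\mu-g^2\tau$ and $g\delta+F(0)=2-p$. Therefore
$$\Psi'(1)=F'(1)(2-p)-pF'(0)=\frac{g^2}\omega\big[(\omega-g)\tau-2\mu\big].$$
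The peak lies beyond $s=\frac12$ because $\Psi'(\frac12)=g\delta F'(\frac12)<0$.

*Part 2.* As shown in A.3, $\Psi$ is decreasing when $\mathbf\Sigma$ is isotropic.

*Part 3.* We have $g\le2(1-\rho)$ and $F''=g^2\tau+O(g^3)$. So
$$F(s)=p+g(1-s)-\tfrac12g^2\tau s(1-s)+O(g^3).$$
Using $F(0)+F(1)=2-g\delta$,
$$\begin{aligned}1-\Psi(s)&=(1-F(s))^2+F(s)\big(F(0)+F(1)-F(s)-F(1-s)\big)\\&=g^2(\omega^{-1}-1+s)^2+g^2\tau s(1-s)+O(g^3).\end{aligned}$$
Divide by $1-\Psi(1)=g^2/\omega^2$. ∎

## B Proofs for Section 6: overparameterized models

### B.1 Proof of Theorem 4: nearly complete recovery

Let $\mathbf A=\mathbf X\mathbf X^\top$. Define $\mathbf e_j=\mathbf w_j-\mathbf X^\top\mathbf A^{-1}\mathbf y$, which lies in the row space of $\mathbf X$, and set $E_k=\mathbb E\|\mathbf e_{kT}\|^2$. Visit $j$ multiplies the error by $(\mathbf I-\gamma\mathbf X_j^\top\mathbf X_j)^N$. Let $\mathbf\Pi$ be the product of these matrices over one epoch, so $\|\mathbf\Pi\|\le1$.

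**Step 1: slow convergence forces recovery.** For $x\in[0,1]$ we have $1-(1-x)^{2N}\ge x$. Hence
$$\|\mathbf e_{j-1}\|^2-\|\mathbf e_j\|^2\ge\gamma\mathcal L_j(\mathbf w_{j-1})\ge\gamma\mathcal L_j(\mathbf w_j).$$
Summing over visits,
$$G_k(0)+G_k(T-1)\le\frac{2(E_{k-1}-E_{k+1})}{\gamma T}.$$

On the other hand, $\sum_\ell\mathcal L_{j-\ell}(\mathbf w_j)=\|\mathbf X\mathbf e_j\|^2\ge\|\mathbf e_j\|^2/B$. Averaging over lags gives $\max_\ell G_k(\ell)\ge E_{k+1}/(BT)$.

Definition 2 implies that $1-\mathrm{RS}_k$ is at most 1, and at most $(G_k(0)+G_k(T-1))/\max_\ell G_k(\ell)$. For $x\ge1$ and $c>0$, we have $\min\{1,c(x-1)\}\le(1+c)\ln x$. Apply this with $x=E_{k-1}/E_{k+1}$ and sum over $k$:
$$\sum_{k=2}^K(1-\mathrm{RS}_k)_+\le2\Big(1+\frac{2B}\gamma\Big)\ln\frac{E_0}{E_{K+1}}.\tag{13}$$

Now $E_0\le\|\mathbf w^\star\|^2+\operatorname{Tr}\mathbf A^{-1}\le2BnT$. It remains to show that $E_{K+1}\ge c'T/K$ for some $c'=c'(B,\gamma)>0$.

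**Step 2: sinusoidal label patterns are learned slowly.** Let $\mathbf D$ be block diagonal, with blocks
$$\mathbf D_t=\Big(\gamma\sum_{i=0}^{N-1}(\mathbf I-\gamma\mathbf X_t\mathbf X_t^\top)^i\Big)^{-1}.$$
Then $\|\mathbf D\|\le1/\gamma$. Let $\mathbf L_Z$ and $\mathbf L_H$ be the strictly lower block-triangular parts of $\mathbf Z\mathbf Z^\top$ and $\mathbf H$. Visit $t$ subtracts $\mathbf X_t^\top\mathbf u_t$ from the error, where $\mathbf D_t\mathbf u_t$ equals $\mathbf X_t$ times the current error. Thus
$$\mathbf\Pi\mathbf e=\mathbf e-\mathbf X^\top\mathbf u,\qquad\text{where}\quad(\mathbf D+\mathbf L_Z+\mathbf L_H)\mathbf u=\mathbf X\mathbf e.\tag{14}$$

Let $J=\lfloor cT/K\rfloor$ for a small constant $c=c(B,\gamma)$. Taking $C$ large ensures $J\ge2$. Consider the $rJ$-dimensional space of paths
$$\mathbf p_t=\sum_{j=1}^J\mathbf b_j\sin\frac{\pi j(t-1)}T,\qquad t=1,\dots,T+1,\quad\mathbf b_j\in\mathbb R^r.$$
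These sines are eigenvectors of the discrete Dirichlet Laplacian, so $\sum_t\|\mathbf p_{t+1}-\mathbf p_t\|^2\le(\pi c/K)^2\|\mathbf p\|^2$. Put
$$\mathbf u_t=\mathbf Z_t(\mathbf Z_t^\top\mathbf Z_t)^{-1}(\mathbf p_{t+1}-\mathbf p_t),\qquad\mathbf v=(\mathbf D+\mathbf L_Z+\mathbf L_H)\mathbf u.$$

Since $\mathbf p_1=\mathbf p_{T+1}=\mathbf 0$, we have $\mathbf Z^\top\mathbf u=\mathbf 0$ and $(\mathbf L_Z\mathbf u)_t=\mathbf Z_t\mathbf p_t$. Also $\|\mathbf u\|\le\sqrt B(\pi c/K)\|\mathbf p\|$. By Lemma 1 and $K\ge\ln T$, for small $c$,
$$\|\mathbf v\|\ge\frac{\|\mathbf p\|}{\sqrt B}-\Big(\frac1\gamma+B\lceil\log_2T\rceil\Big)\|\mathbf u\|\ge\frac{\|\mathbf p\|}{2\sqrt B}.$$

In particular, the map $\mathbf p\mapsto\mathbf v$ is injective. Imposing $\mathbf Z^\top\mathbf v=\mathbf 0$ leaves a space $\mathcal V$ of such vectors $\mathbf v$, of dimension at least $r(J-1)$.

For nonzero $\mathbf v\in\mathcal V$, let $\mathbf e=\mathbf X^\top\mathbf A^{-1}\mathbf v$. By Cauchy–Schwarz,
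$$\|\mathbf e\|^2=\mathbf v^\top\mathbf A^{-1}\mathbf v\ge\frac{\|\mathbf v\|^4}{\mathbf v^\top\mathbf H\mathbf v}\ge\frac{\|\mathbf v\|^2}B.$$
By (14),
$$\|\mathbf\Pi\mathbf e-\mathbf e\|=(\mathbf u^\top\mathbf H\mathbf u)^{1/2}\le\frac{2\pi B^2c}K\|\mathbf e\|.$$
For small $c$, it follows that $\|\mathbf\Pi^{K+1}\mathbf e-\mathbf e\|\le(K+1)\|\mathbf\Pi\mathbf e-\mathbf e\|\le\|\mathbf e\|/2$.

The noise has zero mean and identity covariance, so
$$E_{K+1}\ge\|\mathbf\Pi^{K+1}\mathbf X^\top\mathbf A^{-1}\|_F^2\ge\frac{\dim\mathcal V}{4B}\ge\frac{c'T}K.$$
Substituting into (13) completes the proof. ∎

### B.2 Proof of Theorem 5: recovery in each epoch

Let $b=1-\varepsilon$. Predictions depend only on the Gram matrix. We may therefore give each task an intercept $\sqrt b$ and a private feature of norm $\sqrt\varepsilon$.

Let $\beta_j$ be the output of the intercept after visit $j$. Each visit fits its task exactly, and a private weight does not change between visits. Hence $\mathcal L_{j-\ell}(\mathbf w_j)=(\beta_{j-\ell}-\beta_j)^2$, and
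$$\beta_j=\varepsilon\beta_{j-1}+by_j\quad(j\le T),\qquad\beta_j=\varepsilon\beta_{j-1}+b\beta_{j-T}\quad(j>T).$$

Let $h_m(i)\ge0$ be the coefficient of $x^i$ in $(b/(1-\varepsilon x))^m$, with $h_m(i)=0$ for $i<0$. By Parseval, $\sum_ih_m(i)^2=S_m$. Solving the recursion gives
$$\beta_{(k-1)T+t}=\sum_{m=1}^k\sum_{j=1}^Th_m\big((k-m)T+t-j\big)\,y_j,\qquad1\le t\le T.$$
The coefficient vector of this sum is nonnegative. For fixed $k$, it is within $O(e^{-ct})$ of $(h_k(t-j))_{j\in\mathbb Z}$ in $\ell^2$.

All covariances of the $\beta_j$ are therefore nonnegative, and uniformly in $\ell$,
$$G_k(\ell)\le S_k+\Big(1-\frac\ell T\Big)S_k+\frac\ell TS_{k-1}+o(1).$$
Equality holds when $\min\{\ell,T-\ell\}\to\infty$, since the averaged covariance then vanishes. As $S_k<S_{k-1}$, we conclude that $\max_\ell G_k(\ell)\to S_{k-1}+S_k$. Also $G_k(0)=0$.

For the last lag, the recursion gives
$$\beta_{j+1}^2=\varepsilon\beta_j^2+b\beta_{j+1-T}^2-\varepsilon b\,(\beta_j-\beta_{j+1-T})^2.$$
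Taking expectations and averaging over epoch $k$ yields $G_k(T-1)\to(S_{k-1}-S_k)/\varepsilon$. This proves the formula for the score.

The value at $k=2$ follows from $S_2/S_1=(1+\varepsilon^2)/(1+\varepsilon)^2$. By Cauchy–Schwarz, $S_k/S_{k-1}$ is strictly increasing. Its limit is $\max_\theta|b/(1-\varepsilon e^{\mathrm i\theta})|^2=1$, so the limiting score increases strictly to 1. ∎
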